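# Optimal designs for comparing regression curves: how many time points are needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two regression curves are compared from paired observations with correlated Brownian errors, and a design is judged by the maximal variance of the estimated difference. We ask how large the optimal value of this criterion can be if the difference has $d$ free parameters and $d+r$ time points are available. Let $\tau^2t$ be the variance of the observed difference at time $t$, and let $\tau^2G$ be the worst optimal value over all regression functions and all design spaces contained in $[a,b]$. We prove that
$$\log\frac{G-a}{G-b}\sim\frac{2r^3}{d^2}\qquad (r\to\infty,\ r/d\to0).$$
Thus the number of additional points needed to keep the variance bounded is of order $d^{2/3}$, whereas it is of order $d$ for independent errors. For fixed $r$ we also find the exact constant in the growth of $G$. If the design space is required to be the whole interval, we determine the constants within a factor of two. The designs are obtained from a determinant criterion and do not depend on the covariance matrix of the groups.

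## 1 Introduction

Most of the design theory for correlated observations fixes one regression model and lets the number of observations grow. This approach goes back to Sacks and Ylvisaker (1966, 1968); see also Ritter (1996). Dette, Pepelyshev and Zhigljavsky (2016) and Dette, Konstantinou and Zhigljavsky (2017) construct designs by approximating the best estimator in continuous time. For a given model and sample size, Pázman, Hainy and Müller (2022) compute performance bounds by convex optimization. These results do not say how the required sample size grows with the number of parameters.

Designs for comparing two curves were introduced by Dette and Schorning (2016) and extended to dependence within the groups by Dette, Schorning and Konstantinou (2017). Schorning and Dette (2021) also allow a correlation $\varrho$ between the groups. They minimize the maximal variance of the estimated difference, and their Table 2 reports nine optimal values on the interval $[1,10]$. Although only four time points are used, each value is within ten percent of $20(1-\varrho)$. This is the variance of the observed difference at the end of the interval, and it does not involve the regression functions.

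This observation suggests the question studied here. If the difference of the curves has $d$ free parameters, how many time points guarantee a maximal variance close to that of one observed difference, whatever the regression functions are?

For independent errors the answer is an exact-design version of the theorem of Kiefer and Wolfowitz (1960). With a $D$-optimal design of $d+r$ points, the variance at every unobserved point is at most $d/(r+1)$ times the error variance. See Lemma 3.4 of Bhaskara, Mahabadi and Vakilian (2023), which builds on Madan et al. (2019). Equality holds if the design space consists of $d+r+1$ points of equal leverage, so $r$ must be of order $d$.

Brownian errors behave differently. For $r=0$ the worst case is of order $d^2$, but it then decreases like $d^2/r^3$ and becomes bounded when $r$ is of order $d^{2/3}$. We determine this transition, including its constant. We are not aware of an earlier result of this kind. The upper bounds combine an exchange argument with the spectral theory of a string carrying beads. They hold for every design that cannot be improved by exchanging one point, so no global optimization is required.

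Section 2 introduces the model and states the main result. Section 3 develops the tools and treats a fixed number of additional points. Section 4 proves the main result and extends it to Markov errors. Examples are given in Section 5.

## 2 The maximal variance in two dependent regression models

Let $0<a<b$, and let $\mathcal T\subset[a,b]$ be a compact set of time points at which the groups can be observed and are to be compared. We consider the model
$$\mathbf Y(t)=\begin{pmatrix}Y_1(t)\\Y_2(t)\end{pmatrix}=\mathbf F^\top(t)\theta+\mathbf\Sigma^{1/2}\boldsymbol\varepsilon(t),\qquad \mathbf\Sigma=\begin{pmatrix}\sigma_1^2&\sigma_1\sigma_2\varrho\\\sigma_1\sigma_2\varrho&\sigma_2^2\end{pmatrix}.\tag{2.1}$$
Here $\mathbf F$ is a $p\times2$ matrix of continuously differentiable functions, $\mathbf\Sigma$ is positive definite, and $\boldsymbol\varepsilon$ consists of two independent standard Brownian motions. Schorning and Dette (2021) take $\mathcal T=[a,b]$. Other sets describe finite schedules or separate observation windows.

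With $\mathbf c=(1,-1)^\top$ the observed difference is
$$D(t)=\mathbf c^\top\mathbf Y(t)=\Delta(t)+\tau W(t),\qquad \tau^2=\sigma_1^2+\sigma_2^2-2\varrho\sigma_1\sigma_2,$$
where $W$ is a standard Brownian motion. The function $\Delta=\mathbf c^\top\mathbf F^\top\theta$ ranges over a linear space $\mathcal V$ of functions on $\mathcal T$.

A design is a finite set $T\subset\mathcal T$. Let $h(t;T)$ be the variance of the best linear unbiased estimator of $\Delta(t)$ from $\{\mathbf Y(s):s\in T\}$, with $h(t;T)=\infty$ if there is no such estimator. Define
$$\Phi_\infty(T)=\sup_{t\in\mathcal T}h(t;T),\qquad G(d,n)=\frac1{\tau^2}\sup_{(\mathcal T,\mathbf F):\,\dim\mathcal V\le d}\ \inf_{|T|\le n}\Phi_\infty(T).\tag{2.2}$$
We write $G^\circ(d,n)$ if the supremum is restricted to $\mathcal T=[a,b]$. Finally, for $\gamma>b$ put
$$R(\gamma)=\log\frac{\gamma-a}{\gamma-b}.$$
This function decreases from $\infty$ to $0$.

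**Theorem 2.1.** *Let $r\to\infty$ and $r/d\to0$. Then eventually $G(d,d+r)\ge G^\circ(d,d+r)>b$, and*
$$\frac{d^2}{r^3}\,R\big(G(d,d+r)\big)\longrightarrow2.$$
*If $G$ is replaced by $G^\circ$, all limit points of the left-hand side lie in $[2,4]$.*

In particular, if $d\to\infty$ and $r/d^{2/3}\to\kappa\in(0,\infty)$, then
$$G(d,d+r)\longrightarrow b+\frac{b-a}{e^{2\kappa^3}-1}.\tag{2.3}$$
By monotonicity in $r$, both $G$ and $G^\circ$ tend to infinity if $\kappa=0$ and to $b$ if $\kappa=\infty$. We have not determined the exact constant for $G^\circ$. The remaining gap amounts to a factor $2^{1/3}\approx1.26$ in the number of additional points.

**Remark 2.1.** Schorning and Dette (2021) include $a$ and $b$ in every design. This costs at most two points and does not affect Theorem 2.1. Their estimator is linear and unbiased, so our lower bounds apply to it. Our upper bounds concern the best linear unbiased estimator. As in their criterion, the critical value of the confidence band is not part of (2.2).

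The proofs are carried out in the scalar model
$$Z(t)=\Delta(t)+W(t),\qquad \Delta\in\mathcal V.\tag{2.4}$$
Let $h_0(t;T)$ be the variance of the best linear unbiased estimator of $\Delta(t)$ in this model.

**Lemma 2.1.**

*(a) We have $h\le\tau^2h_0$. Equality holds if the groups have the same regression functions and no common parameters.*

*(b) If $b\in\mathcal T$ and each group contains the regression function $t$ with a parameter of its own, then $h(b;T)\ge\tau^2b$ for every design.*

**Proof.** (a) The inequality follows by using only the differences $D(s)$. For the equality, choose $\lambda$ such that the process $\tilde D=Y_2-\lambda D$ is uncorrelated with $D$. The means of $D$ and $\tilde D$ range independently over $\mathcal V$. A linear unbiased estimator of $\Delta(t)$ is the sum of a linear statistic in $D$ and one in $\tilde D$. Taking $\mathbb E\tilde D=0$ shows that the first is itself unbiased, and the second only adds variance.

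(b) Let $\hat\Delta=\sum_s\mathbf v_s^\top\mathbf Y(s)$ be unbiased for $\Delta(b)$. There is a parameter with $\mathbf F^\top(t)\theta=t\mathbf\Sigma\mathbf c$. Unbiasedness at this parameter gives
$$\operatorname{Cov}(\hat\Delta,D(b))=\sum_s s\,\mathbf v_s^\top\mathbf\Sigma\mathbf c=\tau^2b=\operatorname{Var}D(b).$$
The claim follows from the Cauchy–Schwarz inequality. $\Box$

Consequently, $G$ and $G^\circ$ can be computed in model (2.4). They do not depend on $\mathbf\Sigma$, and they are at least $b$.

**Lemma 2.2.** *Let $f\in\mathcal V$, and let $g$ be Lipschitz on $[0,b]$ with $g(0)=0$ and $g=f$ on $T$. If $h_0(t;T)<\infty$, then*
$$f(t)^2\le h_0(t;T)\int_0^b\dot g(s)^2\,ds.$$

**Proof.** Let $\sum_sv_sZ(s)$ be unbiased for $\Delta(t)$, and put $\Psi=\sum_sv_s\mathbf 1_{[0,s]}$. The estimator has variance $\int\Psi^2$, and $f(t)=\sum_sv_sg(s)=\int\Psi\dot g$. Apply the Cauchy–Schwarz inequality. $\Box$

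## 3 Nearly saturated designs

### 3.1 A determinant criterion

Consider a process $U$ on a set $\mathcal S$ with mean $x^\top(t)\beta$, where $x$ has $d'\le d$ linearly independent components. For a finite set $T$, let $X_T$ be the matrix with rows $x^\top(t)$, $t\in T$. Let $K_T$ be the covariance matrix, which we assume to be positive definite. Define
$$\mathcal D(T)=\det K_T\,\det\big(X_T^\top K_T^{-1}X_T\big)=(-1)^{d'}\det\begin{pmatrix}K_T&X_T\\X_T^\top&0\end{pmatrix}.\tag{3.1}$$
This is the maximum entropy criterion of Shewry and Wynn (1987) with a diffuse prior for $\beta$. In model (2.4) it is the usual $D$-criterion multiplied by $t_1(t_2-t_1)\cdots(t_n-t_{n-1})$.

We call $T$ *exchange-optimal* if $\mathcal D(T)>0$ and no replacement of a single point increases $\mathcal D$. On a finite set, repeated exchanges as in Fedorov (1972) lead to such a design.

In model (2.4), exchange-optimal designs of size $n$ exist whenever $d\le n\le|\mathcal T|$. Indeed, the last expression in (3.1) is continuous on $\mathcal T^n$, is positive somewhere, and vanishes if two points coincide. Any maximizer is therefore exchange-optimal.

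Let $S_m(A)$ denote the sum of the $m$ smallest eigenvalues of a symmetric matrix $A$. The next lemma rests on the leave-one-out formula of kriging (Dubrule, 1983).

**Lemma 3.1.** *Let $T$ be exchange-optimal with $|T|=n\ge d$, and put $m=n+1-d$. For every $t\in\mathcal S\setminus T$ there is a linear statistic $\hat U(t)$ of the observations at $T$ with $\mathbb E\hat U(t)=\mathbb EU(t)$ for all $\beta$ and*
$$\operatorname{Var}\big(U(t)-\hat U(t)\big)\le\frac{n+1}{S_m\big(K_{T\cup\{t\}}^{-1}\big)}.$$

**Proof.** Write $T'=T\cup\{t\}$, $K=K_{T'}$ and $X=X_{T'}$. For $T'$, the upper left block of the inverse of the bordered matrix in (3.1) is
$$\Pi=K^{-1}-K^{-1}X(X^\top K^{-1}X)^{-1}X^\top K^{-1}.$$
Cramer's rule gives $\Pi_{ss}=\mathcal D(T'\setminus\{s\})/\mathcal D(T')$. By exchange-optimality, $\Pi_{tt}$ is the largest diagonal entry.

Moreover, $\Pi=K^{-1/2}PK^{-1/2}$, where $P$ is an orthogonal projection of rank $n+1-d'\ge m$. Ky Fan's minimum principle yields
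$$(n+1)\Pi_{tt}\ge\operatorname{tr}\Pi=\operatorname{tr}(PK^{-1})\ge S_m(K^{-1}).$$
Put $\hat U(t)=-\sum_{s\in T}\Pi_{ts}U(s)/\Pi_{tt}$. Since $\Pi X=0$ and $\Pi K\Pi=\Pi$, the variable $U(t)-\hat U(t)$ has mean zero and variance $1/\Pi_{tt}$. $\Box$

### 3.2 An eigenvalue inequality for Brownian motion

For $0<s_1<\dots<s_m$ put $s_0=0$, $s_{m+1}=\infty$ and
$$A_k=\frac1{s_k-s_{k-1}}+\frac1{s_{k+1}-s_k},\qquad \Lambda(s_1,\dots,s_m)=\sum_{k=1}^m\sqrt{A_k}.\tag{3.2}$$
The inverse of the matrix $(\min(s_k,s_l))_{k,l}$ is tridiagonal. Its diagonal entries are the $A_k$, and its off-diagonal entries are $-1/(s_{k+1}-s_k)$.

**Lemma 3.2.** *Let $0<t_1<\dots<t_N$, $K=(\min(t_i,t_j))_{i,j}$ and $1\le m\le N$. There are points $t_1\le s_1<\dots<s_m\le t_N$ such that*
$$N\,S_m(K^{-1})\ \ge\ \Lambda(s_1,\dots,s_m)^2\ \ge\ \frac{2(m-1)^3}{t_N}.$$

The eigenvalues of $K^{-1}$ are the squared frequencies of a string with unit masses at the $t_i$. Summing the sharp bounds of Krein (1955) for single eigenvalues would give the constant $4/3$ in place of $2$. Instead, we replace the string by a lighter one with $m$ beads and the same first $m$ eigenvalues. The spectral formulas and the reconstruction used for this purpose are due to Stieltjes and Krein; see Gantmacher and Krein (2002, Supplement II). We include their derivation.

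**Proof.** *Step 1: spectral data.* Attach arbitrary masses $\mu_i>0$ to the points $t_i$, and let $M=\operatorname{diag}(\mu_i)$. Consider
$$K^{-1}y_k=\lambda_kMy_k,\qquad y_k^\top My_l=\delta_{kl}.$$
The matrix $K^{-1}$ is tridiagonal with nonzero off-diagonal entries. Hence the eigenvalues $0<\lambda_1<\dots<\lambda_N$ are simple and $y_{k1}\ne0$. Put
$$\alpha_k=y_{k1}^2/t_1^2,\qquad \pi_k=\prod_{l\ne k}(1-\lambda_k/\lambda_l).$$
We claim that
$$\frac1{t_1}=\sum_k\frac{\alpha_k}{\lambda_k},\qquad \sum_i\mu_i=\sum_k\frac{\alpha_k}{\lambda_k^2},\qquad t_N=\sum_k\frac{\lambda_k}{\alpha_k\pi_k^2}.\tag{3.3}$$
The first two identities follow from the $(1,1)$ entries of $K=\sum_ky_ky_k^\top/\lambda_k$ and $KMK=\sum_ky_ky_k^\top/\lambda_k^2$.

For the third, note that the $(1,N)$ cofactor of $K^{-1}-zM$ does not depend on $z$. Since $K_{1N}=t_1$, we obtain
$$\sum_k\frac{y_{k1}y_{kN}}{\lambda_k-z}=\big[(K^{-1}-zM)^{-1}\big]_{1N}=\frac{t_1}{\prod_l(1-z/\lambda_l)}.$$
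Comparing residues gives $y_{k1}y_{kN}=t_1\lambda_k/\pi_k$. Substituting this in $t_N=\sum_ky_{kN}^2/\lambda_k$ proves (3.3).

*Step 2: reconstruction.* Now take $\mu_i=1$. We construct $m$ points and masses whose spectral data are $(\lambda_k,\alpha_k)_{k\le m}$.

Let $E=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ and $v=(\sqrt{\alpha_1},\dots,\sqrt{\alpha_m})^\top$. Orthonormalizing $v,Ev,\dots,E^{m-1}v$ gives an orthogonal matrix $O$ with first column $v/\|v\|$. The matrix $B=O^\top EO$ is tridiagonal with nonzero off-diagonal entries. By changing signs of the other columns of $O$, we make these entries negative. Since $B$ is also positive definite, all entries of $B^{-1}$ are positive.

Put $\xi=\|v\|B^{-1}e_1$ and $\tilde A=\operatorname{diag}(\xi)B\operatorname{diag}(\xi)$. The row sums of $\tilde A$ are $\|v\|\xi_1,0,\dots,0$. Therefore $\tilde A$ is the inverse of $(\min(s_k,s_l))_{k,l}$, where
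$$s_1=\frac1{\|v\|\xi_1},\qquad s_{k+1}-s_k=-\frac1{\tilde A_{k,k+1}}.$$
With masses $\xi_k^2$, the eigenvalues are $\lambda_1,\dots,\lambda_m$ and the normalized eigenvectors are $\operatorname{diag}(\xi)^{-1}O^\top e_k$. Their first components are $s_1\sqrt{\alpha_k}$, as required.

*Step 3: comparison.* Apply (3.3) to both systems. In passing to the new one, positive terms are removed from each sum. In addition, factors in $(0,1)$ are removed from each $\pi_k$ with $k\le m$. None of the three sums increases, so
$$s_1\ge t_1,\qquad \sum_k\xi_k^2\le N,\qquad s_m\le t_N.$$
By the Cauchy–Schwarz inequality,
$$S_m(K^{-1})=\operatorname{tr}B=\sum_{k=1}^m\frac{A_k}{\xi_k^2}\ge\frac{\Lambda(s_1,\dots,s_m)^2}N.$$
Finally, $A_k\ge4/(s_{k+1}-s_{k-1})$ for $k<m$, and these $m-1$ denominators sum to at most $2t_N$. Jensen's inequality gives $\Lambda\ge\sqrt{2(m-1)^3/t_N}$. $\Box$

### 3.3 A fixed number of additional points

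The lower bounds use the following regression functions. Let $C\subset\mathcal T$ be a closed interval of small length $\zeta$. Let $\phi_0,\dots,\phi_L$ be smooth nonnegative functions with maximum $1$ and disjoint supports in $C$. We call
$$\Big\{\sum_{i=0}^L\beta_i\phi_i:\ \sum_{i=0}^L\beta_i=0\Big\}$$
a *block* of dimension $L$ on $C$.

**Lemma 3.3.** *Suppose that $\mathcal V$ contains this block and that $h_0(\cdot\,;T)$ is finite on $C$. Let $I\supset C$ contain at most $L$ points of $T$. Then $T\cap I\subset C$, and the block contains a function $f$ with $f=1$ on $T\cap I$ and $\max_C|f|\ge L$.*

**Proof.** If two of the $\phi_i$ vanished on $T$, their difference would contradict Lemma 2.2 with $g=0$. After renumbering, we therefore have $T\cap I=\{t_1,\dots,t_L\}$ with $\phi_i(t_i)>0$. Take $f=\sum_{i=1}^L(\phi_i-\phi_0)/\phi_i(t_i)$. Its value at a maximum point of $\phi_0$ is at most $-L$. $\Box$

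Let $\Lambda_m$ be the minimum of $\Lambda(s_1,\dots,s_m)$ over $a\le s_1<\dots<s_m\le b$. It is attained because $\Lambda$ tends to infinity when two points merge.

**Theorem 3.1.** *Let $d\ge1$, $r\ge0$ and $n=d+r$. If $\dim\mathcal V\le d$, every exchange-optimal $n$-point design for model (2.4) satisfies*
$$\sqrt{h(t;T)}\le\tau\Big(\sqrt t+\frac{n+1}{\Lambda_{r+1}}\Big),\qquad t\in\mathcal T.\tag{3.4}$$
*Moreover,*
$$\frac d{\Lambda_{r+1}}-\sqrt b\ \le\ \sqrt{G(d,n)}\ \le\ \frac d{\Lambda_{r+1}}+2\sqrt b,\tag{3.5}$$
*and the lower bound also holds for $\sqrt{2G^\circ(d,n)}$. In particular, $G(d,d+r)\sim d^2/\Lambda_{r+1}^2$ for fixed $r$ as $d\to\infty$.*

**Proof.** Put $m=r+1$. For $t\in T$, estimate $\Delta(t)$ by $Z(t)$. For $t\notin T$, Lemmas 3.1 and 3.2 give an unbiased estimator $\hat Z(t)$ with
$$\operatorname{Var}\big(Z(t)-\hat Z(t)\big)\le(n+1)^2/\Lambda_m^2.$$
The triangle inequality and Lemma 2.1 prove (3.4). Since $A_k\ge1/b$, we have $m/\Lambda_m\le\sqrt b$, and the upper bound in (3.5) follows. If $|\mathcal T|<n$, simply take $T=\mathcal T$.

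For the lower bound, let $s_1,\dots,s_m$ attain $\Lambda_m$. Choose integers $L_k\ge\lfloor d\sqrt{A_k}/\Lambda_m\rfloor$ with sum $d$. Let $\mathcal V$ be the sum of blocks of dimensions $L_k$ on intervals $C_k\subset[a,b]$ of length $\zeta$ containing $s_k$. First take $\mathcal T=\bigcup_kC_k$.

Consider a design with at most $n$ points and finite criterion. Since $\sum_k(L_k+1)=n+1$, some $C_k$ contains at most $L_k$ design points. Let $f$ be given by Lemma 3.3. Let $g$ equal $1$ on $C_k$, vanish at $0$ and on the other $C_l$, be linear in between, and be constant to the right of $C_m$. Then $g=f$ on $T$, and $\int\dot g^2\to A_k$ as $\zeta\to0$. Lemma 2.2 gives
$$\sqrt{G(d,n)}\ge\min_k\frac{L_k}{\sqrt{A_k}}\ge\frac d{\Lambda_m}-\sqrt b.$$

For $\mathcal T=[a,b]$, divide the interval at the points $(s_k+s_{k+1})/2$. Apply Lemma 3.3 to a piece $I\supset C_k$ with at most $L_k$ design points. Let $g$ now reach zero at the adjacent division points instead of at the adjacent intervals $C_l$. Then $\lim_{\zeta\to0}\int\dot g^2\le2A_k$, which proves the bound for $G^\circ$. $\Box$

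## 4 Designs with a growing number of additional points

If $r$ is of order $d^{2/3}$, the two terms in (3.4) are comparable and Theorem 3.1 no longer determines the limit. We therefore first observe on a coarse grid, which splits the error into two independent parts. We then weight the determinant criterion so that more accuracy is required at late times, where $\operatorname{Var}Z(t)=t$ is already large.

Throughout this section, $a=b_0<b_1<\dots<b_J=b$, $\ell_j=b_j-b_{j-1}$ and $n=d+r$.

### 4.1 Construction of the designs

**Theorem 4.1.** *Let $\dim\mathcal V\le d$ and $r\ge3J$, and let $w_1,\dots,w_J>0$ satisfy*
$$\sum_{j=1}^J\frac{\ell_j}{w_j}\le\frac{2(r+1-3J)^3}{(n+1)^2}.\tag{4.1}$$
*Then there is a design $T$ with at most $n$ points, not depending on $\mathbf\Sigma$, such that*
$$h(t;T)\le\tau^2\big(t+w_j+\sqrt{\ell_jw_j}\big)\qquad\text{for all } t\in\mathcal T\cap[b_{j-1},b_j],\ j=1,\dots,J.$$

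**Proof.** For each nonempty set $\mathcal T\cap[b_{j-1},b_j]$, let $t_j^-$ and $t_j^+$ be its smallest and largest points. These points form a grid $T_0$ with $|T_0|\le2J$. If $\mathcal S=\mathcal T\setminus T_0$ has at most $n-2J$ points, take $T=\mathcal T$.

Otherwise, let $\bar Z$ be the piecewise linear interpolant of $Z$ on $T_0$, and put
$$U(t)=\frac{Z(t)-\bar Z(t)}{\sqrt{w_j}},\qquad t\in\mathcal T\cap(t_j^-,t_j^+).$$
The mean of $U$ ranges over a space of dimension at most $d$. Its errors on the different intervals are scaled Brownian bridges, which are independent of each other and of $\bar Z$.

The regression functions and the covariance kernel of $U$ extend continuously by zero to $T_0$. Hence the criterion (3.1) for $U$ has a maximizer $T_1\subset\mathcal S$ of size $n-2J$. Take $T=T_0\cup T_1$. Any other exchange-optimal $T_1$ would do as well.

Fix $t\in\mathcal S\setminus T_1$ and put $m=r+1-2J$. The covariance matrix $K$ of $U$ on $T_1\cup\{t\}$ is block diagonal. Suppose that its $j$th diagonal block has order $N_j$ and contributes $m_j$ of the $m$ smallest eigenvalues of $K^{-1}$.

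In the Loewner ordering, the covariance matrix of the $j$th bridge is bounded by that of a Brownian motion started at $t_j^-$. Lemma 3.2 and Hölder's inequality therefore give
$$S_m(K^{-1})\ge\sum_{j:\,m_j\ge1}\frac{2w_j(m_j-1)^3}{\ell_jN_j}\ge\frac{2(m-J)^3}{\big(\sum_jN_j\big)\big(\sum_j\ell_j/w_j\big)}\ge n+1.$$
The last step uses (4.1) and $\sum_jN_j\le n+1$. Lemma 3.1 now provides a statistic $\hat U(t)$ with the same mean as $U(t)$ and $\operatorname{Var}(U(t)-\hat U(t))\le1$.

If $t$ lies in the $j$th interval, then $\bar Z(t)+\sqrt{w_j}\,\hat U(t)$ is unbiased for $\Delta(t)$, and its two terms are independent. Let $\nu=\operatorname{Var}(Z(t)-\bar Z(t))\le\ell_j/4$. Then $\operatorname{Var}\bar Z(t)=t-\nu$, and
$$h_0(t;T)\le t-\nu+\big(\sqrt\nu+\sqrt{w_j}\big)^2\le t+w_j+\sqrt{\ell_jw_j}.$$
For $t\in T$ we have $h_0(t;T)\le t$. Lemma 2.1 completes the proof. $\Box$

### 4.2 Least favourable models

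**Theorem 4.2.** *Let $q_1,\dots,q_J$ be positive integers whose sum $m$ satisfies $r+1+J\le m\le n+1$. Put $L=\lfloor(n+1)/m\rfloor-1$, and let $\eta>0$ and $\omega\in\{2,4\}$. There is a model with $\dim\mathcal V\le d$ in which every design with at most $n$ points satisfies*
$$h(t;T)\ge\tau^2\Big(b_{j-1}+\frac{L^2\ell_j}{\omega(q_j+1)}-\eta\Big)$$
*for some $j$ and some $t\in\mathcal T\cap[b_{j-1},b_j]$. For $\omega=4$ one can take $\mathcal T=[a,b]$.*

**Proof.** We use the same regression functions in both groups, so that $h=\tau^2h_0$.

Put $\delta_j=\ell_j/(q_j+1)$. Denote the points $b_{j-1}+i\delta_j$, for $1\le i\le q_j$ and $1\le j\le J$, by $s_1,\dots,s_m$. Choose integers $L_k\ge L$ with $\sum_k(L_k+1)=n+1$. Place a block of dimension $L_k$ on the interval $C_k$ of length $\zeta$ centred at $s_k$.

For each $j$, also choose a smooth function $\chi_j$ on $[0,b]$ with
$$\chi_j(0)=0,\qquad 0\le\dot\chi_j\le1,\qquad \dot\chi_j=0\text{ on }[b_{j-1},b],\qquad \chi_j(b)\ge b_{j-1}-\zeta.$$
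Let $\mathcal V$ be spanned by the blocks and the $\chi_j$. Its dimension is at most $n+1-m+J\le d$.

For $s_k$ in the $j$th interval, we define a set $I_k$ and a trapezoidal function $g_k$ equal to $1$ on $C_k$.

- If $\omega=2$, take $\mathcal T=\bigcup_kC_k$ and $I_k=C_k$. Let $g_k$ reach zero at distance $\delta_j-\zeta$ from $s_k$.
- If $\omega=4$, take $\mathcal T=[a,b]$ and $I_k=(s_k-\delta_j/2,s_k+\delta_j/2)$. Let $g_k$ reach zero at the ends of $I_k$.

In both cases the $I_k$ are disjoint for small $\zeta$. The function $g_k$ vanishes on $\mathcal T\setminus I_k$ and outside $[b_{j-1},b_j]$, and $\int\dot g_k^2\to\omega/\delta_j$ as $\zeta\to0$.

Let $|T|\le n$. We may assume that $h_0(\cdot\,;T)$ is finite. Some $I_k$ contains at most $L_k$ design points. Lemma 3.3 gives $f\in\mathcal V$ and $t\in C_k$ with $f=g_k$ on $T$ and $|f(t)|\ge L$.

The derivatives of $\chi_j$ and $g_k$ are orthogonal in $L^2[0,b]$. Apply Lemma 2.2 to $\beta_1\chi_j+\beta_2f$ and $\beta_1\chi_j+\beta_2g_k$, and optimize over $\beta_1,\beta_2$. This yields
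$$h_0(t;T)\ge\frac{\chi_j(b)^2}{\int\dot\chi_j^2}+\frac{f(t)^2}{\int\dot g_k^2}\ge b_{j-1}-\zeta+\frac{L^2}{\int\dot g_k^2},$$
because $\int\dot\chi_j^2\le\chi_j(b)$. The assertion follows for sufficiently small $\zeta$. $\Box$

### 4.3 The asymptotic worst case

**Proof of Theorem 2.1.** Fix $\epsilon\in(0,1/2)$ and a constant $c>0$, to be specified below. Put $x=cr^3/d^2$, and define $\gamma>b$ by $R(\gamma)=x$. We use the partition given by
$$J=\Big\lceil\frac x{\log(1+\epsilon^2)}\Big\rceil,\qquad \gamma-b_j=(\gamma-a)e^{-jx/J}.$$
Since $x/r\to0$ and $r\to\infty$, we have $J=o(r)$. Furthermore, $e^{x/J}\le1+\epsilon^2$ and
$$\ell_j=(e^{x/J}-1)(\gamma-b_j)=(1-e^{-x/J})(\gamma-b_{j-1}).\tag{4.2}$$

*Upper bound.* Take $c=2(1-2\epsilon)$ and $w_j=(1-\epsilon)(\gamma-b_j)$. By (4.2),
$$\sum_j\frac{\ell_j}{w_j}=\frac{J(e^{x/J}-1)}{1-\epsilon}\le\frac{(1+\epsilon^2)(1-2\epsilon)}{1-\epsilon}\cdot\frac{2r^3}{d^2}.$$
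The first factor on the right is smaller than one. The right-hand side of (4.1) is asymptotic to $2r^3/d^2$, so (4.1) eventually holds.

Also $\ell_j\le\epsilon^2(\gamma-b_j)$, and hence $b_j+w_j+\sqrt{\ell_jw_j}\le\gamma$. Theorem 4.1 gives $G^\circ\le G\le\gamma$.

*Lower bound.* Take $c=\omega(1+\epsilon)$ and $q_j=q=\lceil(r+1)/J\rceil+1$. Then $m=Jq\ge r+1+J$. Moreover, $m\sim r$, $J(q+1)\sim r$ and $L\sim d/r$. By (4.2), for every $j$,
$$\frac{L^2\ell_j}{\omega(q+1)(\gamma-b_{j-1})}\ge\frac{L^2x}{\omega(1+\epsilon^2)J(q+1)}\longrightarrow\frac{1+\epsilon}{1+\epsilon^2}>1.$$
Apply Theorem 4.2 and let $\eta\to0$. Eventually $G\ge\gamma$ if $\omega=2$, and $G^\circ\ge\gamma$ if $\omega=4$. In particular, $G^\circ>b$.

Applying the decreasing function $R$ to these bounds and letting $\epsilon\to0$ proves the theorem. $\Box$

The argument extends to Markov errors. Replace the Brownian motions in (2.1) by independent centred Gaussian processes with covariance $u(s)v(t)$ for $s\le t$. Assume that $u$ and $v$ are positive and continuously differentiable, with $\dot uv-u\dot v>0$ on $[a,b]$. Define $G$ by (2.2) as before.

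**Corollary 4.1.** *If $d\to\infty$ and $r/d^{2/3}\to\kappa\in(0,\infty)$, then $G(d,d+r)$ converges to the unique solution $\gamma>\max_tu(t)v(t)$ of*
$$\int_a^b\frac{\dot u(t)v(t)-u(t)\dot v(t)}{\gamma-u(t)v(t)}\,dt=2\kappa^3.$$

**Proof.** Denote the integral by $Q(\gamma)$. It is continuous and strictly decreasing, and it tends to zero as $\gamma\to\infty$. It diverges as $\gamma\downarrow\max uv$, because $uv$ is Lipschitz. Hence the solution exists and is unique.

Following Doob (1949), divide the observations by $v(t)$ and use $s=u(t)/v(t)$ as the new time. This gives a one-to-one correspondence with Brownian models of the same dimension. The condition $\Phi_\infty\le\tau^2\gamma$ becomes $h(s;T)\le\tau^2(s+w(s))$ for all $s$, where
$$w(s)=\gamma/v(t)^2-s>0,\qquad \int\frac{ds}{w(s)}=Q(\gamma).$$

Suppose that $Q(\gamma)<2\kappa^3$. On a fixed partition of the transformed interval put $w_j=(1-\epsilon)\min_{[b_{j-1},b_j]}w$. For small $\epsilon$ and a sufficiently fine partition, $\sum_j\ell_j/w_j<2\kappa^3$, and $w_j+\sqrt{\ell_jw_j}\le w$ on the $j$th interval. Theorem 4.1 gives $G\le\gamma$ eventually.

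Suppose that $Q(\gamma)>2\kappa^3$. Put $w_j=\ell_j+\max_{[b_{j-1},b_j]}w$, on a partition so fine that $Q'=\sum_j\ell_j/w_j>2\kappa^3$. Choose $q_j=\lceil(r+1+J)\ell_j/(w_jQ')\rceil$. Then
$$\frac{L^2\ell_j}{2(q_j+1)}\longrightarrow\frac{w_jQ'}{2\kappa^3}>w_j,$$
and Theorem 4.2 gives $G\ge\gamma$ eventually. $\Box$

**Remark 4.1.** The order $d^{2/3}$ is also necessary if the groups have entirely different regression functions. Let $\mathcal T=[a,b]$ and $2\le m=r+1\le d$. Divide $[a,b]$ into $m$ equal intervals. At their midpoints place blocks of dimension at least $\lfloor d/m\rfloor$, with total dimension $d$, and assign the blocks alternately to the two groups.

In an unbiased estimator of $\Delta(t)$, the part based on group $i$ is, up to sign, unbiased for the $i$th curve. After regression on the errors of the other group, the errors of group $i$ form a Brownian motion with variance rate $(1-\varrho^2)\sigma_i^2$. Some interval contains no more design points than the dimension of its block. Applying Lemmas 2.2 and 3.3 to the group that owns this block gives
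$$\Phi_\infty(T)\ge(1-\varrho^2)\min(\sigma_1^2,\sigma_2^2)\,\frac{(b-a)\lfloor d/m\rfloor^2}{4m}$$
for all $|T|\le d+r$, up to an error that vanishes with $\zeta$.

## 5 Examples

**Example 5.1 (the first additional point).** For saturated designs,
$$G(d,d)=G^\circ(d,d)=bd^2.$$
Indeed, with as many points as parameters, (3.1) reduces to $(\det X_T)^2$. At a maximizer, Cramer's rule bounds all interpolation weights by one in absolute value, so $h_0\le bd^2$. A single block of dimension $d$ at $b$ gives the reverse inequality.

For $r=1$, put $s_2=b$ and $s_1=bz^2$ in (3.2). Then
$$\Lambda(s_1,s_2)^2=\frac{1+z}{bz^2(1-z)}.$$
This is minimal at $z=1/\varphi$, where $\varphi=(1+\sqrt5)/2$. If $a\le b/\varphi^2$, Theorem 3.1 gives $G(d,d+1)\sim bd^2/\varphi^5$. One additional time point thus reduces the worst case by the factor $\varphi^5\approx11.09$ for large $d$. For independent errors the corresponding factor is $2$.

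**Example 5.2 (the transition).** Table 1 shows the limit (2.3) for $[a,b]=[1,10]$.

*Table 1: Limit of $G(d,d+r)$ if $r/d^{2/3}\to\kappa$.*

| $\kappa$ | 0.50 | 0.75 | 1.00 | 1.25 | 1.50 |
|---|---|---|---|---|---|
| limit | 41.69 | 16.79 | 11.41 | 10.18 | 10.01 |

For large $d$, therefore, $d+1.25\,d^{2/3}$ time points keep the maximal variance below $1.02\,\tau^2b$ in every model. By Lemma 2.1(b), this is within two percent of the optimum over designs of any size, provided that $b\in\mathcal T$ and each group has its own linear term.

For the exponential kernel $e^{-\lambda|s-t|}$, Corollary 4.1 gives the limit $1+\lambda(b-a)/\kappa^3$.

**Example 5.3 (the models of Schorning and Dette).** One of their examples uses the regression functions $(t,\sin t,\cos t)$ and $(t,\log t,1/t)$ on $[1,10]$, with $\sigma_1=\sigma_2=1$. Lemma 2.1(b) gives the lower bounds $16$, $10$ and $6$ for $\varrho=0.2$, $0.5$ and $0.7$. Their four-point designs have the values $16.00$, $10.00$ and $6.60$. To the reported precision, the first two cannot be improved by any number of further time points.

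In this example $d=5$ exceeds $n=4$, so the good performance depends on the particular regression functions. No guarantee for all models is possible when $n<d$, since then $G^\circ(d,n)=\infty$.

## References

Bhaskara, A., Mahabadi, S. and Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. arXiv:2310.00175.

Dette, H., Konstantinou, M. and Zhigljavsky, A. (2017). A new approach to optimal designs for correlated observations. *Ann. Statist.* 45, 1579–1608.

Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2016). Optimal designs in regression with correlated errors. *Ann. Statist.* 44, 113–152.

Dette, H. and Schorning, K. (2016). Optimal designs for comparing curves. *Ann. Statist.* 44, 1103–1130.

Dette, H., Schorning, K. and Konstantinou, M. (2017). Optimal designs for comparing regression models with correlated observations. *Comput. Statist. Data Anal.* 113, 273–286.

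Doob, J. L. (1949). Heuristic approach to the Kolmogorov–Smirnov theorems. *Ann. Math. Statist.* 20, 393–403.

Dubrule, O. (1983). Cross validation of kriging in a unique neighborhood. *Math. Geol.* 15, 687–699.

Fedorov, V. V. (1972). *Theory of Optimal Experiments.* Academic Press.

Gantmacher, F. R. and Krein, M. G. (2002). *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems.* Revised edition, AMS Chelsea.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12, 363–366.

Krein, M. G. (1955). On certain problems on the maximum and minimum of characteristic values and on the Lyapunov zones of stability. *Amer. Math. Soc. Transl. (2)* 1, 163–187.

Madan, V., Singh, M., Tantipongpipat, U. and Xie, W. (2019). Combinatorial algorithms for optimal design. *Proceedings of the 32nd Conference on Learning Theory.*

Pázman, A., Hainy, M. and Müller, W. G. (2022). A convex approach to optimum design of experiments with correlated observations. *Electron. J. Stat.* 16; arXiv:2103.02989.

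Ritter, K. (1996). Asymptotic optimality of regular sequence designs. *Ann. Statist.* 24, 2081–2096.

Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. *Ann. Math. Statist.* 37, 66–89.

Sacks, J. and Ylvisaker, D. (1968). Designs for regression problems with correlated errors; many parameters. *Ann. Math. Statist.* 39, 49–69.

Schorning, K. and Dette, H. (2021). Optimal designs for comparing regression curves – dependence within and between groups. arXiv:2101.05654.

Shewry, M. C. and Wynn, H. P. (1987). Maximum entropy sampling. *J. Appl. Statist.* 14, 165–170.
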